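# A Short Proof of Linear Convergence for the Stochastic Spectral Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The stochastic spectral conjugate gradient algorithm of Yimer, Kumam and Chaipunya combines Fletcher-Reeves directions with variance reduction. Their main theorem bounds the expected error after $k$ outer iterations by $\xi^k$ times the initial error, for an explicit $\xi<1$. We prove this theorem in a few lines, under the same assumptions, by applying the triangle inequality to the first step of each inner loop. The proof involves no probability and gives the stronger factor $\xi^{2k}$ on every sample path. A second short argument gives the factor $\xi^k$ in expectation when each inner loop restarts from the full gradient.

*2020 Mathematics Subject Classification.* 90C06, 90C25, 65K05.

*Key words and phrases.* Spectral conjugate gradient, variance reduction, linear convergence.

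## 1. Introduction

We are concerned with minimizing an average of smooth, strongly convex losses,

$$\min_{w\in\mathbb R^d}\ \phi(w)=\frac1n\sum_{i=1}^n\phi_i(w). \tag{1.1}$$

For large $n$ it is natural to sample the gradient. The stochastic variance reduced gradient method (SVRG) of Johnson and Zhang [5] corrects each sample with an occasionally computed full gradient, and it converges linearly.

The nonlinear conjugate gradient (CG) method goes back to Fletcher and Reeves (FR) [3]. Birgin and Martínez [1] added a spectral parameter, and Du and Chen [2] analyzed a spectral FR method with a Wolfe type line search. Jin *et al.* [4] combined CG with SVRG in the algorithm CGVR. Yimer, Kumam and Chaipunya [8] then introduced its spectral version, SFRCGVR, whose convergence theorem [8, Theorem 4.2] is our subject.

The proof in [8] follows [4]. It combines a second moment bound for the SVRG estimate, a descent identity, a recursion for the lengths of the search directions, and a telescoped descent inequality. It also treats the gradient estimate as unbiased and as independent of the preceding direction. The shortest related analysis known to us is that of Kou, Gao and Dai [6], for a different algorithm and rate. It uses the strong Wolfe conditions, a lemma on FR directions, unbiasedness, and a perturbed linear recursion.

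All three papers assume that the FR parameter stays below a constant smaller than one. They deduce that the gradient estimates decay geometrically, and we borrow this step. Our observation is that the first inner step transfers the decay directly to the full gradient. The resulting proof has the following advantages:

- Its only auxiliary fact is the classical comparison between the error and the squared gradient norm, which we prove.
- It needs no variance bound, unbiasedness, independence, Wolfe condition, or recursion for the directions.
- It holds on every sample path, with $\xi^2$ in place of $\xi$.

Sections 2 and 3 describe the algorithm and the estimate to be proved. Section 4 contains the proofs, Section 5 gives two examples, and Section 6 concludes.

## 2. Stochastic Spectral Conjugate Gradient with Variance Reduction

For a nonempty minibatch $Q\subset\{1,\dots,n\}$, write

$$\phi_Q=\frac1{|Q|}\sum_{i\in Q}\phi_i .$$

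Thus $\phi$ corresponds to the full batch. (The factor $1/n$ is not printed in [8, (1.1)], but the analysis there uses it.)

SFRCGVR has two loops. The outer loop computes the full gradient $v_k$ at a point $w_k$. The inner loop takes $m$ spectral CG steps with gradient estimates $g_t$, and passes its last estimate to the next inner loop. Minibatches of a fixed size are drawn uniformly and independently of the past.

## 3. Main result

We keep the notation of [8]. Since the theorem concerns every $k\ge0$, the outer loop runs indefinitely.

**Algorithm 1: SFRCGVR** [8]

Choose $w_0$ and put $l_0=\nabla\phi(w_0)$. For $k=0,1,2,\dots$:

1. Put $v_k=\nabla\phi(w_k)$, $x_0=w_k$, $g_0=l_k$ and $d_0=-g_0$.
2. For $t=0,\dots,m-1$, draw a minibatch $Q_{k,t}$, find $\alpha_t$ by a line search, and put $x_{t+1}=x_t+\alpha_td_t$,
$$g_{t+1}=\nabla\phi_{Q_{k,t}}(x_{t+1})-\nabla\phi_{Q_{k,t}}(x_0)+v_k, \tag{3.2}$$
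$$d_{t+1}=-\frac{d_t^T(g_{t+1}-g_t)}{\|g_t\|^2}\,g_{t+1}+\frac{\|g_{t+1}\|^2}{\|g_t\|^2}\,d_t .$$
3. Put $l_{k+1}=g_m$.
4. Put $w_{k+1}=x_m$ (Option I), or put $w_{k+1}=x_t$ for an independent uniform index $t\in\{0,\dots,m-1\}$ (Option II).

The analysis in [8] imposes two Wolfe type conditions on the steps, with parameters $0<\rho<\sigma<1$. The first, [8, (4.11)], is

$$\phi(x_t)-\phi(x_{t+1})\ge\rho\|x_{t+1}-x_t\|^2. \tag{3.3}$$

We use it only in Theorem 4.2, and we never use the second. Let $L$ be a Lipschitz constant of $\nabla\phi$. With the constants $\gamma,\Gamma,\mu,a,b$ of Assumptions 1–3 below, define

$$M=\frac{2\sigma+L}{2a\rho\gamma},\qquad \xi=\frac{4\Gamma^2b^2(M+1)+(1-\mu)^2}{2a\gamma m(1-\mu)^2}. \tag{3.4}$$

The main theorem of [8] asserts that, when $m$ is large enough that $\xi<1$,

$$\mathbb E[\phi(w_k)-\phi(w_*)]\le\xi^k\,\mathbb E[\phi(w_0)-\phi(w_*)]\qquad\text{for all }k\ge0, \tag{3.5}$$

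where $w_*$ is the minimizer of $\phi$. Theorem 4.1 contains this assertion in full.

## 4. Convergence Analysis

Put $\pi_\phi(x)=\phi(x)-\phi(w_*)$. The following assumptions are those of [8].

**Assumption 1.** The functions $\phi_i$ are twice continuously differentiable, and there are constants $0<\gamma<\Gamma$ with $\gamma I\preceq\nabla^2\phi_Q(x)\preceq\Gamma I$ for all $x$ and $Q$.

**Assumption 2.** The FR parameters are at most a constant $\mu\in[0,1)$. That is, $\|g_{t+1}\|^2\le\mu\|g_t\|^2$ at every inner step.

**Assumption 3.** All step lengths lie in $[a,b]$, where $0<a<b$.

By Assumption 1, each $\nabla\phi_Q$ is $\Gamma$-Lipschitz. Write $\kappa=\Gamma/\gamma$ and $s=2\Gamma b/(1-\mu)$. Since $a\le b$, definition (3.4) gives

$$m\xi=\frac{s^2+1}{2a\gamma}+\frac{s^2M}{2a\gamma}\ \ge\ \frac{\kappa}{1-\mu}\Big(s+\frac1s\Big)+\frac{s^2M}{2a\gamma}. \tag{4.6}$$

The next lemma is classical.

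**Lemma 4.1.** *Under Assumption 1, $\ 2\gamma\,\pi_\phi(x)\le\|\nabla\phi(x)\|^2\le2\Gamma\,\pi_\phi(x)$ for all $x$.*

*Proof.* Taylor's formula gives

$$\nabla\phi(x)^Tz+\frac\gamma2\|z\|^2\le\phi(x+z)-\phi(x)\le\nabla\phi(x)^Tz+\frac\Gamma2\|z\|^2 .$$

Minimizing each expression over $z$ yields $-\|\nabla\phi(x)\|^2/(2\gamma)\le-\pi_\phi(x)\le-\|\nabla\phi(x)\|^2/(2\Gamma)$. □

**Theorem 4.1.** *Let Assumptions 1–3 hold for Algorithm 1, with either option, and let $\xi\le1$. Then, on every sample path,*

$$\pi_\phi(w_k)\le\xi^{2k}\,\pi_\phi(w_0)\qquad\text{for all }k\ge0. \tag{4.7}$$

*In particular, (3.5) holds.*

*Proof.* The case $k=0$ is trivial, so let $k\ge1$. Each inner loop begins with the last estimate of the previous one, so Assumption 2 gives $\|l_k\|^2\le\mu^{mk}\|v_0\|^2$. The first step of loop $k$ is $x_1-x_0=-\alpha_0l_k$. Hence (3.2) with $t=0$ gives

$$\|v_k\|\le\|g_1\|+\Gamma\|x_1-x_0\|\le(1+\Gamma b)\|l_k\|. \tag{4.8}$$

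Put $C=\kappa(1+\Gamma b)\ge1$. By Lemma 4.1 at $w_k$ and at $w_0$,

$$\pi_\phi(w_k)\le\kappa(1+\Gamma b)^2\mu^{mk}\,\pi_\phi(w_0)\le(C^2\mu^m)^k\,\pi_\phi(w_0). \tag{4.9}$$

It remains to compare the rates. Since $s+1/s\ge1+s/2\ge1+\Gamma b$, inequality (4.6) gives $C\le m(1-\mu)\xi$. Using $\mu\le e^{-(1-\mu)}$ and $y^2\le e^y$ for $y=m(1-\mu)>0$, we obtain

$$C^2\mu^m\le\xi^2y^2e^{-y}\le\xi^2 .$$

This proves (4.7). Since $\xi^2\le\xi$, taking expectations gives (3.5). □

The main theorem of [8] is now proved. The remainder of this section is a supplement.

**Remark 4.1.** The proof shows how strong Assumption 2 is. Under Option II, $w_1=w_0$ with probability at least $1/m$, so (4.7) with $\xi<1$ forces $w_0=w_*$. Thus, for Algorithm 1 as stated in [8], the hypotheses have nontrivial instances only under Option I.

The calculation in [8], however, uses Option II and treats $g_0$ as the SVRG estimate at $x_0$, which is $v_k$ rather than $l_k$. One may therefore also read the theorem as a statement about the *restarted algorithm*, in which step 1 sets $g_0=v_k$. Such restarts appear in [6, 7]. The first inequality in (4.8), applied at every step, settles this reading too. We combine it with the usual telescoping of a sufficient decrease condition and the averaging step of [5].

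**Theorem 4.2.** *Let Assumptions 1–3 and (3.3) hold for the restarted algorithm, with either option. Then (3.5) holds.*

*Proof.* Fix $k$ and put $h_t=\nabla\phi_{Q_{k,t}}(x_t)-\nabla\phi_{Q_{k,t}}(x_0)+v_k$. By (3.2),

$$\|h_t\|\le\|g_{t+1}\|+\Gamma\|x_{t+1}-x_t\|.$$

The point $x_t$ is determined before $Q_{k,t}$ is drawn, so the conditional mean of $h_t$ given the past is $\nabla\phi(x_t)$. Lemma 4.1 and Jensen's inequality give

$$\gamma\,\mathbb E[\pi_\phi(x_t)]\le\tfrac12\mathbb E\|h_t\|^2\le\mathbb E\|g_{t+1}\|^2+\Gamma^2\,\mathbb E\|x_{t+1}-x_t\|^2. \tag{4.10}$$

Assumption 2 with Lemma 4.1, and the sum of (3.3) over $t$, give respectively

$$\sum_{t=0}^{m-1}\|g_{t+1}\|^2\le\frac{\|v_k\|^2}{1-\mu}\le\frac{2\Gamma\,\pi_\phi(w_k)}{1-\mu},\qquad \sum_{t=0}^{m-1}\|x_{t+1}-x_t\|^2\le\frac{\pi_\phi(w_k)}\rho .$$

Averaging (4.10), we find

$$\mathbb E[\pi_\phi(w_{k+1})]\le\frac1m\sum_{t=0}^{m-1}\mathbb E[\pi_\phi(x_t)]\le\frac1m\Big(\frac{2\kappa}{1-\mu}+\frac{\Gamma^2}{\rho\gamma}\Big)\mathbb E[\pi_\phi(w_k)]. \tag{4.11}$$

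The first inequality is an equality under Option II. Under Option I it holds because $\phi(x_t)$ is nonincreasing by (3.3).

Finally, $s+1/s\ge2$. Also $L\ge\gamma$ by strong convexity, so

$$\frac{s^2M}{2a\gamma}\ge\frac{\Gamma^2b^2L}{a^2\rho\gamma^2}\ge\frac{\Gamma^2}{\rho\gamma}.$$

By (4.6), the factor in (4.11) is at most $\xi$. Induction on $k$ gives (3.5). □

**Remark 4.2.** In both theorems, (3.5) remains true if Assumption 2 is weakened to $\mathbb E\|g_{t+1}\|^2\le\mu\,\mathbb E\|g_t\|^2$. In the first proof, replace $\|\cdot\|$ by the norm $(\mathbb E\|\cdot\|^2)^{1/2}$ and $\pi_\phi$ by its expectation. The second proof needs the bound on $\sum_t\|g_{t+1}\|^2$ only in expectation.

## 5. Numerical Examples

Both examples are exact computations, with $\rho=\mu=1/4$ and $\sigma=1/2$.

5.1. **The hypotheses can be met.** Let $\phi_i(w)=\frac12\|w-c_i\|^2$ for arbitrary $c_i\in\mathbb R^d$, let $w_0\ne w_*$, and take $\alpha_t=1/2$. Run Algorithm 1 with Option I, or the restarted algorithm with either option. By induction,

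$$g_t=\nabla\phi(x_t),\qquad d_t=-g_t,\qquad g_{t+1}=g_t/2 .$$

Each step lowers $\phi$ by $\frac38\|g_t\|^2$. Hence Assumptions 1–3 and (3.3) hold for every $m$, with $\gamma=L=1$, $\Gamma=2$, $a=1/2$ and $b=1$. For large $m$ we have $\xi<1$.

5.2. **The gradient estimate can be biased.** Let $d=1$, $n=2$, $m=1$, $\phi_1(w)=w^2/8$, $\phi_2(w)=3w^2/8$ and $w_0=2$, with minibatches of size one. Then $g_0=1$. Take $\alpha_0=2$ for the batch $\{1\}$ and $\alpha_0=2/3$ for the batch $\{2\}$, so that $x_1=0$ or $x_1=4/3$.

In both cases $g_1=1/2$, and the step satisfies Assumption 2 and (3.3). However, $\mathbb E[\nabla\phi(x_1)]=1/3$. So the unbiasedness relation [8, (4.16)] can fail when the step length depends on the minibatch. Neither proof above uses that relation.

## 6. Conclusion

The linear convergence theorem for SFRCGVR follows from the assumed decay of the gradient estimates and one triangle inequality, (4.8). It holds on every sample path, with the square of the published rate. The same inequality gives the published rate in expectation for the restarted algorithm. The formula for $d_t$ with $t\ge1$ enters neither proof, so an explanation of the practical benefit of the spectral parameter would have to go beyond Assumption 2.

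## References

[1] Birgin, E. G.; Martínez, J. M. A spectral conjugate gradient method for unconstrained optimization. *Appl. Math. Optim.* **43** (2001), 117–128.

[2] Du, S. Q.; Chen, Y. Y. Global convergence of a modified spectral FR conjugate gradient method. *Appl. Math. Comput.* **202** (2008), no. 2, 766–770.

[3] Fletcher, R.; Reeves, C. M. Function minimization by conjugate gradients. *Comput. J.* **7** (1964), 149–154.

[4] Jin, X. B.; Zhang, X. Y.; Huang, K.; Geng, G. G. Stochastic conjugate gradient algorithm with variance reduction. *IEEE Trans. Neural Netw. Learn. Syst.* **30** (2019), no. 5, 1360–1369.

[5] Johnson, R.; Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *Adv. Neural Inf. Process. Syst.* **26** (2013).

[6] Kou, C.; Gao, F.; Dai, Y. H. Mini-batch stochastic conjugate gradient algorithms with minimal variance. arXiv:2306.00459.

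[7] Wang, J.; Peng, Z. Stochastic conjugate frameworks for nonconvex and nonsmooth optimization. arXiv:2310.13251.

[8] Yimer, S. E.; Kumam, P.; Chaipunya, P. Efficient reduction of variances in stochastic spectral conjugate gradient algorithm. *Carpathian J. Math.* **41** (2025), no. 3, 849–862.
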